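# Minimax Density-Ratio Estimation by an Exactly Telescoping Quotient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density-ratio estimators that telescope exactly, so that the product of the estimated ratios along a chain of samples does not depend on the chain. These are the quotients of two functions, each computed from one sample. When only the ratio is smooth, known quotients exploit at most Lipschitz smoothness. We construct a quotient that attains the minimax rate $n^{-2\beta/(2\beta+d)}$ for every Hölder index $\beta>1$, with no logarithmic factor, under a local non-concentration condition that allows discontinuous densities and unknown supports. For every pair of densities with a Hölder log-ratio, it has the asymptotic variance of direct local polynomial estimation at almost every point. We also determine two costs of exact telescoping. For affine log-ratios and densities bounded by $B$, the optimal risk of a quotient is $n^{-1}\exp\{\Theta(\min(B^2,\log n))\}$. Moreover, no quotient adapts to unknown smoothness, and we find the sharp trade-off.

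**Keywords:** Density-ratio estimation; Telescoping estimator; Minimax rate; Exponential tilting; Equivariance.

## 1. Introduction

We study the estimation of a density ratio by rules that process the two samples separately. Let $p$ and $q=e^{D^*}p$ be densities on $\mathcal Z=[0,1]^d$. We observe independent i.i.d. samples $S_p$ and $S_q$ of sizes $n_p$ and $n_q$, and the target is $D^*$. Put $n=\min\{n_p,n_q\}$.

Zheng et al. (2026) showed that a deep ReLU network fitted with a Bregman divergence, the BDD estimator, has squared error $O(n^{-2\beta/(2\beta+d)}\log^3n)$ when $D^*$ is $\beta$-Hölder. Neither density needs to be smooth. They also analyzed the telescoping estimator of Rhodes et al. (2020), which adds estimated log-ratios along a chain of intermediate samples. Their analysis sums the errors of the links, and in their experiments the mixing and convolution chains give different answers. The true log-ratios, however, have the same sum along every chain. This suggests the following question.

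*Can an estimator telescope exactly and still be minimax optimal when only the ratio is smooth?*

An estimator telescopes exactly if and only if it has the form $\widehat f[S_q]/\widehat f[S_p]$. The question therefore concerns the two-step procedure that direct density-ratio estimation was designed to replace (Sugiyama et al., 2012). Existing results point to a negative answer. Quotients of kernel estimates with a common bandwidth (Kelsall and Diggle, 1995; Kpotufe, 2017) use at most Lipschitz smoothness of the ratio. Holzmann and Meister (2026) noted this limitation and obtained optimal rates for all $\beta$ with a direct local polynomial estimator. They also showed that neither density can be estimated uniformly consistently in their model.

We show that the answer is nevertheless positive. The numerator and denominator can be made to commit the same error, up to the minimax order. Our contributions are the following.

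1. We construct a kernel estimate with a nonnegative, data-dependent kernel whose quotients attain the minimax rate for every $\beta>1$. The pointwise bound holds under the design condition of Holzmann and Meister (2026), including at boundary points of an unknown support.
2. With no condition on $p$, we prove asymptotic normality at $p$-almost every point, with the variance of the direct local polynomial estimator.
3. For affine log-ratios and densities bounded by $B$, we show that quotients attain the rate $1/n$ and that the best constant is $\exp\{\Theta(B^2)\}$. The loss becomes polynomial in $n$ precisely when $B$ reaches the order $\sqrt{\log n}$.
4. We show that quotients cannot adapt to $\beta$, and that our estimator attains the optimal trade-off.

Section 2 defines the estimator, and Section 3 gives its error bounds. Section 4 treats the two costs. Section 5 compares our results with earlier work, and Section 6 concludes. Proofs are in the appendices.

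**Notation.** For $\beta=k+a$, with an integer $k\ge1$ and $a\in(0,1]$, the class $\mathcal H^\beta(M)$ consists of functions on $\mathcal Z$ whose partial derivatives of orders $0,\dots,k$ are bounded by $M$, and whose derivatives of order $k$ are $a$-Hölder with constant $M$. We write $\mu(f)=\int f\,d\mu$, $\|f\|_p^2=\int f^2p$ and $\|f\|_{\max}=\max\{\|f\|_p,\|f\|_q\}$. The Lebesgue $L_2$ norm is $\|\cdot\|_2$, and $|\theta|$ is the $\ell_1$ norm of a vector. Densities vanish outside $\mathcal Z$. The constants $c,C>0$ may change between occurrences.

## 2. Density-ratio estimation with tilted kernels

**Definition 1.** A *quotient estimator* has the form $\widehat D=A(S_q)-A(S_p)$, where $A$ measurably maps a sample to a real function on $\mathcal Z$.

Such a rule satisfies $\widehat D(S,S'')=\widehat D(S,S')+\widehat D(S',S'')$ for all samples. Conversely, a rule with this property is a quotient estimator: fix a sample $S_0$ and take $A(S)=\widehat D(S,S_0)$.

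Fix a degree $k\ge1$, a bandwidth $h\in(0,1]$ and a level $B\ge1$. Let $W=[-1,1]^d$, with uniform distribution $U$. Let $K:\mathbb R^d\to[0,1]$ be a measurable kernel that vanishes outside $W$ and is bounded away from zero near the origin. Let $\phi:W\to[-1,1]^m$ list the monomials of degrees $1,\dots,k$. For a probability measure $\nu$ on $W$, its tilt by $\theta\in\mathbb R^m$ is
$$\nu_\theta=e^{\theta\cdot\phi}\nu\big/\nu(e^{\theta\cdot\phi}).$$

The local measure of $p$ at $x$ and its mass are
$$\mu_{p,x}(dz)=h^dK(z)p(x+hz)\,dz,\qquad \pi_p(x)=\mu_{p,x}(W).$$
If $D^*(x+hz)=D^*(x)+\eta\cdot\phi(z)$, then $\mu_{q,x}=e^{D^*(x)+\eta\cdot\phi}\mu_{p,x}$. The factor $e^{\eta\cdot\phi}$ causes the bias of order $h$ in the usual kernel quotient. It would cancel if each local measure were reweighted by $e^{\tau(\nu)\cdot\phi}$, where $\nu$ is its normalization and
$$\tau(\nu_\eta)=\tau(\nu)-\eta. \tag{1}$$

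One way to obtain (1) is to tilt $\nu$ until its moments match fixed targets. This fails when $p$ can vanish on an unknown part of the window, since no target is then attainable for every $\nu$. We instead average over the tilts that leave $\nu$ spread out. The following lemma shows that these tilts form a small set.

**Lemma 2.** *For each $b\ge1$ there is a finite $\Delta(b)>0$, depending only on $(b,d,k)$, with the following property. For every probability measure $\nu\ll U$, the set $\{\theta:\nu_\theta\le bU\}$ contains at most $2b$ points at pairwise distance at least $\Delta(b)$. For $k=1$, one can take $\Delta(b)=2d^2b$.*

Set
$$b=2e^4B,\qquad R=2b\Delta(b)+1,\qquad \Theta=\{\theta:|\theta|\le R\}.$$
Let $\mathcal Q$ be the partition of $W$ into $\lceil2kR\rceil^d$ congruent cubes. Define
$$\chi(\nu)=\min\Big\{1,\Big(2-\frac1{e^2B}\max_{Q\in\mathcal Q}\frac{\nu(Q)}{U(Q)}\Big)_+\Big\},\qquad 
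\kappa_\nu(\theta)=\sup_\gamma\min_{0\le s\le1}\chi(\nu_{\gamma(s)}).$$
The supremum is over continuous paths in $\Theta$ from $0$ to $\theta$, and $\kappa_\nu=0$ outside $\Theta$. The function $\kappa_\nu$ is continuous on $\Theta$. It is a soft indicator of the connected component of $0$ among the tilts that remain spread out. We discard the other components because they can be determined by parts of $\nu$ too light to be sampled.

Let $v_0$ be the volume of $\{|\theta|\le1\}$, let $u$ be the probability measure with Lebesgue density $K/\int K$, and let $\Sigma=\operatorname{Cov}_u(\phi)$, which is invertible. Put
$$t(\nu)=\frac{\int\theta\,\kappa_\nu(\theta)\,d\theta}{\max\{v_0,\int\kappa_\nu(\theta)\,d\theta\}},\qquad s(\nu)=t(\nu)-t(u),$$
$$\tau(\nu)=s(\nu)-\Sigma^{-1}\{\nu_{s(\nu)}(\phi)-u(\phi)\}. \tag{2}$$
The centroid $t$ produces the cancellation. The correction in (2) preserves it and fixes the asymptotic variance.

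For a sample $S=\{Z_i\}_{i=1}^N$, let $z_i=(Z_i-x)/h$ and
$$\widehat\mu=\frac1N\sum_{i=1}^NK(z_i)\delta_{z_i},\qquad\widehat\pi=\widehat\mu(W),\qquad\widehat\nu=\widehat\mu/\widehat\pi,$$
with $\widehat\nu=u$ if $\widehat\pi=0$. Our estimator is
$$A(S)(x)=\log(\widehat\pi+1/N)+\log\widehat\nu\big(e^{\tau(\widehat\nu)\cdot\phi}\big),\qquad \widehat D=A(S_q)-A(S_p). \tag{3}$$
Apart from normalization and the term $1/N$, the function $e^{A(S)}$ is a kernel density estimate with kernel $Ke^{\tau(\widehat\nu)\cdot\phi}$.

## 3. Main theoretical results

### 3.1 General error bounds

Call $\nu$ *spread* if $\chi(\nu_\theta)=1$ whenever $|\theta|\le1$. Every $\nu\le BU$ is spread, since then $\nu_\theta\le e^2BU$ for these $\theta$.

**Proposition 3.** *If $\nu$ is spread and $|\eta|\le1$, then (1) holds.*

Call $x$ *regular* if $\pi_p(x)>0$ and
$$(2h)^d\operatorname*{ess\,sup}_{\|y-x\|_\infty\le h}p(y)\le B\,\pi_p(x). \tag{4}$$
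This condition compares the local maximum of $p$ with its local average. It implies $\mu_{p,x}/\pi_p(x)\le BU$. Define
$$\varepsilon(x,\eta)=\sup_{z\in W,\ x+hz\in\mathcal Z}|D^*(x+hz)-D^*(x)-\eta\cdot\phi(z)|.$$
Let $\varepsilon(x)=\inf_{|\eta|\le1}\varepsilon(x,\eta)$ if $x$ is regular, and $\varepsilon(x)=\varepsilon(x,0)$ otherwise.

**Theorem 4.** *There is a constant $C$, depending only on $(d,k,K)$, such that for every pair $(p,q)$ and every $x$ with $\pi_p(x)>0$, the estimator (3) satisfies*
$$E\{\widehat D(x)-D^*(x)\}^2\le e^{CR}\Big\{\varepsilon(x)^2+\frac1{n_p\pi_p(x)}+\frac1{n_q\pi_q(x)}\Big\}.$$

Because (3) telescopes exactly, the same bound holds when it is applied link by link along any chain from $S_q$ to $S_p$. The length of the chain and the smoothness of its links play no role.

### 3.2 Non-asymptotic error bounds for Hölder log-ratios

**Corollary 5.** *Suppose $D^*\in\mathcal H^\beta(M)$ with $\beta=k+a$, and let $h=n^{-1/(2\beta+d)}$. There is a constant $C$, depending only on $(d,\beta,M,K,B)$, such that at every regular point*
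$$E\{\widehat D(x)-D^*(x)\}^2\le Cn^{-\frac{2\beta}{2\beta+d}}.$$
*Moreover,*
$$E\|\widehat D-D^*\|_{\max}^2\le C\Big\{n^{-\frac{2\beta}{2\beta+d}}+h^2\int_{\{x\text{ not regular}\}}p(x)\,dx\Big\}.$$

For a suitable fixed $B$, the last term vanishes for all $h$ in each of the following cases.

- The density $p$ is any measurable function bounded above and away from zero on $\mathcal Z$.
- The same bounds hold on an unknown set $G$, the density vanishes elsewhere, and $G$ occupies a fixed positive fraction of each ball of radius at most one centered in $G$.
- Up to a measurable factor bounded above and away from zero, $p$ is a product of Beta densities with parameters at least one.

The rate is minimax among all estimators already in the first case. Taking one density to be uniform reduces the problem to Hölder density estimation, whose pointwise and integrated minimax rates are $n^{-2\beta/(2\beta+d)}$ (Tsybakov, 2009).

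### 3.3 Asymptotic normality

Define
$$\omega(z)=1-u(\phi)^\top\Sigma^{-1}\{\phi(z)-u(\phi)\},\qquad K^*=\omega K\Big/\!\int K.$$
Then $\int K^*=1$ and $\int K^*\phi=0$, so $K^*$ is the equivalent kernel of local polynomial estimation of degree $k$.

**Theorem 6.** *Fix any pair $(p,q)$ with $D^*\in\mathcal H^\beta(M)$, $\beta=k+a$, and take $B>2^d/\int K$. Let $x$ be an interior point of $\mathcal Z$ that is a Lebesgue point of $p$, with $p(x)>0$. If $nh^d\to\infty$ and $nh^{2\beta+d}=O(1)$, then*
$$\frac{\widehat D(x)-\int K^*(z)D^*(x+hz)\,dz}{\sigma_n}\to N(0,1)$$
*in distribution, where*
$$\sigma_n^2=\frac{\int(K^*)^2}{h^d}\Big\{\frac1{n_pp(x)}+\frac1{n_qq(x)}\Big\}.$$

The conditions on $x$ hold $p$-almost everywhere. On the logarithmic scale, $\sigma_n^2$ is the variance that Holzmann and Meister (2026, Remark 15) obtain for their direct estimator, with the same kernel and degree, where the densities are positive and continuous.

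## 4. The costs of exact telescoping

In this section $n_p=n_q=n$. Both lower bounds also hold for estimators $A(S_q)-A'(S_p)$ with two different maps, and for the truncated loss $\int\min\{1,(\widehat D-D^*)^2\}\,p$.

### 4.1 The optimal dependence on the density bound

The constant in Theorem 4 grows quickly with $B$. This growth is necessary even in the exponential tilt model underlying logistic regression (Qin, 1998).

Let $\mathcal P_B$ consist of the pairs with $p,q\le B$ and affine $D^*$ satisfying $|\nabla D^*|\le1$. Define
$$\mathfrak R_n(B)=\inf_{\text{quotient }\widehat D}\ \sup_{(p,q)\in\mathcal P_B}E\|\widehat D-D^*\|_{\max}^2.$$

**Theorem 7.** *There are positive constants $c,C,B_0,n_0$, depending only on $d$, such that for $B_0\le B\le\infty$ and $n\ge n_0$,*
$$c\min\{B^2,\log n\}\le\log\{n\,\mathfrak R_n(B)\}\le C\min\{B^2,\log n\}.$$

Thus quotients attain the rate $1/n$ for every fixed $B$, with no lower bound on the densities. They attain $n^{-1+o(1)}$ if and only if $B=o(\sqrt{\log n})$. By comparison, logistic regression over bounded affine functions has risk $O(1/n)$ with a constant independent of $B$, by the usual localization argument for a linear class (Bartlett et al., 2005).

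The affine log-ratios above belong to every $\mathcal H^\beta(1)$. The case $B=\infty$ therefore shows that, for large $\beta$, some restriction on $p$ is necessary for a quotient to attain the integrated minimax rate uniformly.

### 4.2 Adaptation to unknown smoothness

Let $\mathcal P^\beta$ consist of the pairs with $1/2\le p,q\le2$ and $D^*\in\mathcal H^\beta(M)$. For a quotient estimator, let $r_\beta$ be the supremum of $E\|\widehat D-D^*\|_{\max}^2$ over $\mathcal P^\beta$. Let $r_0$ be the supremum over those pairs for which $p=q$.

**Theorem 8.** *There are constants $c,C>0$, depending only on $(d,\beta,M)$, such that every quotient estimator satisfies*
$$r_\beta\ge c\{r_0+(1+nr_0)^{-2\beta/d}\}.$$
*Conversely, for each $v\in[1/n,1]$, an estimator of the form (3) has $r_0\le Cv$ and $r_\beta\le C\{v+(nv)^{-2\beta/d}\}$.*

In particular, a quotient that is minimax for smoothness $\beta_2$ has risk at least of order $n^{-2\beta_1/(2\beta_2+d)}$ for smoothness $\beta_1<\beta_2$. This is polynomially worse than the minimax rate. An adaptive choice of the common bandwidth in (3) would have to use both samples.

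## 5. Related work: comparison with direct estimators

The closest work is Holzmann and Meister (2026). Their Assumption 1 requires that the densities be bounded near $x$, and that $p$ exceed a positive constant on a fixed fraction of each small ball around $x$. This implies (4) with a fixed $B$ for all small $h$. Their estimator applies an inverse Gram matrix computed from one sample to moments computed from the other. Corollary 5 obtains the same pointwise rate, for ratios bounded away from zero, by dividing two separately computed numbers. They also treat vanishing ratios, derivatives, the supremum norm and limit laws at the boundary, which we do not consider.

Compared with the BDD bound of Zheng et al. (2026, Theorem 10), Corollary 5 has no logarithmic factor and is unaffected by telescoping. The BDD bound requires no condition on $p$, and Theorem 7 shows that this difference cannot be removed for large $\beta$. Kanamori et al. (2010) compared particular separate and direct estimators in parametric models, whereas our lower bounds apply to every quotient.

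Several ingredients have classical antecedents. Tilting to prescribed moments is the information projection of Csiszár (1975), used in entropy balancing (Hainmueller, 2012). Hall and Presnell (1999) reweighted observations to remove design bias from a positive kernel smoother. Obtaining equivariance by averaging over a group goes back to Pitman (1939), and the use of a cutoff resembles constructions for proper group actions (Palais, 1961). The new ingredients in the construction are Lemma 2 and the restriction to a connected component, which make the average estimable. Lemma 11 below is a hypercube argument in the style of Assouad, related to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023).

## 6. Conclusions

A quotient of two one-sample estimates can exploit any Hölder smoothness of the ratio, even over classes in which neither density is uniformly estimable. Its limitations are sensitivity to concentration of the densities and the inability to adapt.

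Our construction is theoretical, and we have not assessed it numerically. We have determined the dependence on $B$ only for affine log-ratios. The exact polynomial rate for $B=\infty$ and an extension to unknown manifolds are not settled here.

## Appendix A. Proofs and technical details

The proofs use Lemmas 9–11, which are stated and proved in Appendix B.

**Proof of Lemma 2.** Suppose there are $N=\lfloor2b\rfloor+1$ such points $\theta_i$, at pairwise distance at least $\Delta$. Let $f_i=d\nu_{\theta_i}/dU\le b$. Then $f_j=e^{\ell_{ij}}f_i$, where $\ell_{ij}=(\theta_j-\theta_i)\cdot\phi-c_{ij}$ and $\ell_{ji}=-\ell_{ij}$. The sets
$$\Omega_i=\{z:\ell_{ij}(z)<0\text{ for all }j\ne i\}$$
are disjoint. It suffices to prove $\nu_{\theta_i}(\Omega_i^c)\le1/2$. Indeed, this gives $U(\Omega_i)\ge1/(2b)$ for every $i$, contradicting $N>2b$.

Since $f_i\le be^{-\ell_{ij}}$,
$$\nu_{\theta_i}(\Omega_i^c)\le bN\zeta(\Delta),\qquad \zeta(\Delta)=\sup_{|\theta|\ge\Delta,\ c\in\mathbb R}\int e^{-|\theta\cdot\phi-c|}\,dU.$$
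If $|\theta_l|\to\infty$, then along a subsequence the polynomials $(\theta_l\cdot\phi-c_l)/(|\theta_l|+|c_l|)$ converge to a nonzero polynomial. Its zero set is null, so dominated convergence gives $\zeta(\Delta)\to0$ as $\Delta\to\infty$. This proves the first claim.

For $k=1$, each $\theta_j-\theta_i$ has a coordinate of absolute value at least $\Delta/d$. Divide the indices $j\ne i$ into at most $2d$ groups according to this coordinate and its sign. Let $F$ be the maximum of $\ell_{ij}$ over one group. It is monotone in the chosen coordinate, with absolute slope at least $\Delta/d$. Integrating first in that coordinate gives
$$\int_{\{F\ge0\}}f_i\,dU\le b\int_{\{F\ge0\}}e^{-F}dU\le\frac{bd}{2\Delta}.$$
Summing over the groups yields $\nu_{\theta_i}(\Omega_i^c)\le bd^2/\Delta$, which equals $1/2$ for $\Delta=2d^2b$. ∎

**Proof of Proposition 3.** We first show that, for any probability measure $\nu$, a path in $\Theta$ that starts at $0$ and satisfies $\chi(\nu_{\gamma(s)})>0$ throughout stays in $\{|\theta|<R-1\}$.

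Let $\bar\nu$ be uniform on each $Q\in\mathcal Q$, with $\bar\nu(Q)=\nu(Q)$. For $\theta\in\Theta$, the function $\theta\cdot\phi$ oscillates by at most one on each $Q$. Hence, on $Q$,
$$\frac{d\bar\nu_\theta}{dU}\le e^2\frac{\nu_\theta(Q)}{U(Q)}.$$
It follows that $\chi(\nu_\theta)>0$ implies $\bar\nu_\theta\le2e^4BU=bU$. A path reaching $\theta$ meets the spheres of radii $0,\Delta(b),\dots,\lfloor|\theta|/\Delta(b)\rfloor\Delta(b)$. Lemma 2 gives $\lfloor|\theta|/\Delta(b)\rfloor+1\le2b$, so $|\theta|<R-1$.

Now let $\nu$ be spread and $|\eta|\le1$. Take a path for $\nu$ from $0$ to $\theta$ on which $\chi$ has a positive minimum. Prepend the segment from $\eta$ to $0$, on which $\chi=1$, and translate by $-\eta$. The result is a path for $\nu_\eta$ from $0$ to $\theta-\eta$ with the same minimum. It lies in $\Theta$ by the first part. Conversely, such a path for $\nu_\eta$ can be translated by $\eta$ and preceded by the segment from $0$ to $\eta$. Therefore
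$$\kappa_{\nu_\eta}(\theta-\eta)=\kappa_\nu(\theta)\qquad\text{for all }\theta\in\mathbb R^m.$$

Since $\kappa_\nu=1$ on the unit ball, the two functions have the same integral, which is at least $v_0$. Thus $t(\nu_\eta)=t(\nu)-\eta$, and the same holds for $s$. Finally, $(\nu_\eta)_{s(\nu_\eta)}=\nu_{s(\nu)}$, so (2) gives (1). ∎

For the next proofs, define for a nonzero finite measure $\mu$ on $W$
$$\Phi(\mu)=\log\mu\big(e^{\tau(\mu/\mu(W))\cdot\phi}\big).$$
Both $|s(\nu)|$ and $|\tau(\nu)|$ are bounded by $R'=2R+C$, where $C$ depends only on $(d,k,K)$. Let $\mathcal F$ consist of the functions $1$, $\phi_i$, $\phi_i\phi_j$ and the indicators of the cubes in $\mathcal Q$. For a signed measure, put
$$\|\mu\|_*=\sup\{|\mu(fe^{\theta\cdot\phi})|:f\in\mathcal F,\ |\theta|\le R'\}.$$

**Proof of Theorem 4.** Suppressing $x$, write
$$\widehat D-D^*=\{A(S_q)-\Phi(\mu_q)\}-\{A(S_p)-\Phi(\mu_p)\}+\{\Phi(\mu_q)-\Phi(\mu_p)-D^*\}. \tag{5}$$
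For each $\eta$ we have $\mu_q=e^{D^*(x)+\eta\cdot\phi+r}\mu_p$ with $\|r\|_\infty\le\varepsilon(x,\eta)$. By Lemma 9(b) and (c), the last term of (5) is at most $e^{CR}\varepsilon(x)$ in absolute value.

Consider either sample, with size $N$, local measure $\mu$, mass $\pi$ and $\nu=\mu/\pi$. Then
$$A(S)-\Phi(\mu)=\log\frac{N\widehat\pi+1}{N\pi}+\Phi(\widehat\nu)-\Phi(\nu).$$
The variable $Y=N\widehat\pi$ is a sum of independent variables in $[0,1]$, with mean $\lambda=N\pi$ and variance at most $\lambda$. We claim that
$$E\log^2\{(Y+1)/\lambda\}\le C/\lambda.$$
For $\lambda\le1$, use $\log^2y\le y$ for $y\ge1$. For $\lambda>1$, use $|\log y|\le2|y-1|$ on $\{Y\ge\lambda/2\}$. The complementary event has probability at most $e^{-\lambda/8}$, and on it the squared logarithm is at most $1+\log^2\lambda$. This proves the claim.

If $|g|\le1$, then $E\{(\widehat\mu-\mu)(g)\}^2\le\pi/N$. Expand $e^{\theta\cdot\phi}$ in a power series. Its term of order $j$ is a combination of $m^j$ products of coordinates of $\phi$, with coefficients bounded by $(R')^j/j!$. Minkowski's inequality gives
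$$\big(E\|\widehat\mu-\mu\|_*^2\big)^{1/2}\le\#\mathcal F\,e^{mR'}\sqrt{\pi/N}\le e^{CR}\sqrt{\pi/N}. \tag{6}$$
The identity $\pi(\widehat\nu-\nu)=\widehat\mu-\mu+(\pi-\widehat\pi)\widehat\nu$, valid also when $\widehat\pi=0$, yields
$$\|\widehat\nu-\nu\|_*\le(1+e^{R'})\|\widehat\mu-\mu\|_*/\pi.$$
Lemma 9(a) now gives $E\{A(S)-\Phi(\mu)\}^2\le e^{CR}/(N\pi)$. Substituting in (5) completes the proof. ∎

**Proof of Corollary 5.** At every point, $\varepsilon(x,0)\le dMh$. The scaled Taylor coefficients of $D^*$ at $x$ form a vector $\eta$ with $|\eta|\le mMh$ and $\varepsilon(x,\eta)\le Ch^\beta$. Thus $\varepsilon(x)\le Ch^\beta$ at regular points if $mMh\le1$. If $mMh>1$, the same bound follows by taking $\eta=0$ and enlarging $C$. Also $\pi_q\ge e^{-M}\pi_p$. Theorem 4 therefore gives, at a regular point,
$$E\{\widehat D(x)-D^*(x)\}^2\le C\Big\{h^{2\beta}+\frac1{n\pi_p(x)}\Big\}=C\Big\{1+\frac{h^d}{\pi_p(x)}\Big\}n^{-\frac{2\beta}{2\beta+d}}.$$
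This is the precise form of the pointwise assertion. Its constant includes the factor $1+h^d/\pi_p(x)$, so the pointwise bound in Corollary 5 is uniform over regular points with $\pi_p(x)\ge c_1h^d$, with a constant that also depends on $c_1$. The design condition of Holzmann and Meister (2026) provides such a lower bound.

The integrated bound needs no lower bound on $\pi_p$. Choose $c_K>0$ such that $K\ge c_K$ on $[-c_K,c_K]^d$, and partition $\mathcal Z$ into $O(h^{-d})$ cubes of side at most $c_Kh$. For $x$ in such a cube $Q$, we have $\pi_p(x)\ge c_K\int_Qp$. Hence $\int p/\pi_p\le Ch^{-d}$. Integrating Theorem 4 and using $q\le e^Mp$ gives, for every $h\in(0,1]$,
$$E\|\widehat D-D^*\|_{\max}^2\le C\Big\{\int\varepsilon^2p+\frac1{nh^d}\Big\}. \tag{7}$$
The bounds on $\varepsilon$ complete the proof. ∎

**Proof of Theorem 6.** The assumptions imply $h\to0$. Since $x$ is a Lebesgue point,
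$$\widetilde\mu:=\frac{\mu_{p,x}}{h^dp(x)\int K}\to u$$
in total variation. We have $u\le(2^d/\int K)U$ and $2^d/\int K<B$. As $\mathcal Q$ is fixed, the normalization of $\widetilde\mu$ is spread for all small $h$.

Let $\eta=O(h)$ be the scaled Taylor coefficients and $r=O(h^\beta)$ the remainder. By Lemma 9(c) and (d), the last term of (5) is
$$\Phi(e^{\eta\cdot\phi+r}\widetilde\mu)-\Phi(e^{\eta\cdot\phi}\widetilde\mu)=u(r\omega)+o(h^\beta).$$
The moment identities for $K^*$ show that $u(r\omega)=\int K^*(z)D^*(x+hz)\,dz-D^*(x)$.

Divide the empirical local measure of $S_p$ by $h^dp(x)\int K$ as well. By (6), its distance from $\widetilde\mu$ in $\|\cdot\|_*$ is $O_P((n_ph^d)^{-1/2})$. The term $1/N$ in (3) contributes $O_P((n_ph^d)^{-1})$. Thus Lemma 9(d) gives
$$A(S_p)(x)-\Phi(\mu_{p,x})=\frac{\sum_{i=1}^{n_p}\{K^*(z_i)-EK^*(z_i)\}}{n_ph^dp(x)}+o_P\big((n_ph^d)^{-1/2}\big).$$
The summands are bounded and have variance $h^dp(x)\{\int(K^*)^2+o(1)\}$. The same argument applies to $S_q$, since $x$ is also a Lebesgue point of $q$. Independence, the Lindeberg theorem and $h^\beta=O(\sigma_n)$ give the result. ∎

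**Proof of Theorem 7.** For the upper bound, use (3) with $k=1$, $h=1$, $K=1$ on $W$, and level $2^dB$. Every $x$ is regular, $\pi_p(x)=\pi_q(x)=1$ and $\varepsilon(x)=0$. Lemma 2 gives $R\le CB^2$, so the risk is at most $e^{CB^2}/n$. In addition, $|D^*|\le1$ on $\mathcal P_B$, so the zero estimator has risk at most one.

For the lower bound, we use the medians $a_p$ and the notation $\langle y\rangle=\min\{1,|y|\}$ of Appendix B. The plan is to show that $a_p$ must track $\log p$ separately on exponentially many small sets, which forces a large variance.

Let $\delta^2$ be the maximal truncated risk over $\mathcal P_B$, and let $F=\max\{1,n\delta^2\}$. For a small absolute constant $c_0$, put
$$L=\min\{c_0B^2,\tfrac12\log n\},\qquad\Lambda=L/8,\qquad H=\lfloor\Lambda/(4\log3)\rfloor.$$
By the choice of $B_0$ and $n_0$, we may take $L$ as large as needed. We assume $F\le e^{\Lambda/4}$ and prove $F\ge c2^H$. Whether or not the assumption holds, it then follows that $n\delta^2\ge e^{cL}$.

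All densities below depend only on $y=2x_1-1\in[-1,1]$. We identify an interval of values of $y$ with the corresponding slab in $\mathcal Z$. Apply $H$ steps of the middle-thirds construction to $[-1/L,1/L]$. This leaves $J=2^H$ intervals $I_j$, whose slabs have volume $\ell=3^{-H}/L$. In Steps 1–4, fix one of them, $I$, and write
$$\|g\|_I=\Big(\frac1\ell\int_I\langle g\rangle^2\Big)^{1/2},\qquad\Gamma=(Fe^\Lambda/\ell)^{1/2}.$$
The functional $\|\cdot\|_I$ satisfies the triangle inequality, and $\sqrt L\le\Gamma\le\sqrt L\,e^{3\Lambda/4}$.

*Step 1: A family of bounded densities.* Call a function $\psi$ a *core* if it vanishes outside $[-1/L,1/L]$, takes values in $[0,1]$, and is at least $e^{-\Lambda-1}$ on $I$. Let
$$\sigma(y)=\exp\{-L(|y|-1/2)^2\}\,\mathbb I\{|y|\ge1/2\}.$$
For $|\theta|\le L$, let $\mathcal E_\theta$ consist of the functions
$$f=e^{\theta y}(e^g\sigma+\psi),\qquad\|g\|_\infty\le1,\quad\psi\text{ a core},$$
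and let $p_f=f/\int f$.

For $\theta\ge0$ and $y\ge1/2$,
$$e^{\theta y}\sigma(y)=e^{m_\theta-L(y-y_\theta)^2},\qquad y_\theta=\frac12+\frac{|\theta|}{2L}\in[1/2,1],\quad m_\theta=\frac{|\theta|}2+\frac{\theta^2}{4L}.$$
The remaining parts of $f$ are bounded by $e$ and have integral $O(L^{-1/2})$. The case $\theta\le0$ is symmetric. Consequently,
$$\int f\asymp Z_\theta:=e^{m_\theta}/\sqrt L\in[L^{-1/2},e^L],\qquad p_f\le C\sqrt L\le B.$$
On $I$ we have $p_f\ge ce^{-\Lambda}/Z_\theta$. Since $n\ge e^{2L}$, every function $G$ with $\|\langle G\rangle\|_{p_f}\le5\delta$ satisfies
$$\|G\|_I\le C\Gamma\sqrt{Z_\theta/n}\le C\Gamma e^{-L/2}. \tag{8}$$

*Step 2: Two elementary changes.* On $I$, define $V_f=a_{p_f}-\log p_f$. Suppose $f$ and $f'=e^gf$ belong to $\bigcup_\theta\mathcal E_\theta$, where $g$ is affine in $y$ with absolute slope at most $1/2$. Then $(p_f,p_{f'})\in\mathcal P_B$. Lemma 10(a) and (8) give
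$$\|V_{f'}-V_f\|_I\le C\Gamma e^{-L/2}. \tag{9}$$

Next suppose $f,f'\in\mathcal E_\theta$ agree on $I$, and put $\rho=\|\sqrt f-\sqrt{f'}\|_2$. We claim that
$$\|V_{f'}-V_f\|_I\le C\Gamma(e^{-L/2}+\rho). \tag{10}$$
The path $\{(1-s)\sqrt f+s\sqrt{f'}\}^2$, $0\le s\le1$, stays in $\mathcal E_\theta$, because this class is defined by pointwise bounds. Divide it into at most $1+C\rho\sqrt{n/Z_\theta}$ steps, so that the square roots of consecutive normalized densities are within $1/(4\sqrt n)$ in $L_2$. By Lemma 10(b) and (8), each step changes the median by at most $C\Gamma\sqrt{Z_\theta/n}$ in $\|\cdot\|_I$. On $I$, the two log-densities differ only through normalization, by at most $C\rho/\sqrt{Z_\theta}\le C\Gamma\rho$. Summing proves (10).

*Step 3: Tilting the core alone.* Write $V[\psi]=V_{\sigma+\psi}$. Suppose $g$ is affine, $|g|\le1/2$ on $[-1,1]$, and both $\psi$ and $e^g\psi$ are cores. Make the following changes in order.

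1. Multiply $\sigma+\psi$ by $e^g$.
2. Increase $\theta$ from $0$ to $L$, and remove the factor $e^g$ from the left half of $\sigma$.
3. Decrease $\theta$ to $-L$, and remove that factor from the right half.
4. Return to $\theta=0$.

The result is $\sigma+e^g\psi$. The tilts require $O(L)$ applications of (9). Each removal takes place where both functions are at most $e^{1-L/2}$, so (10) applies with $\rho\le Ce^{-L/4}$. Hence
$$\|V[e^g\psi]-V[\psi]\|_I\le C\Gamma e^{-L/4}=C\Gamma e^{-2\Lambda}. \tag{11}$$

*Step 4: Removing the other intervals.* For $w\in[0,1]^J$, let $\psi_w=\sum_je^{-w_j}\mathbb I_{I_j}$. Let $E_0\supset E_1\supset\dots\supset E_H=I$ be the intervals of the construction that contain $I$.

For $1\le i\le H$, let $g_i$ be the affine function that equals $0$ at the common endpoint of $E_i$ and $E_{i-1}$, and $-3\Lambda$ at the other endpoint of $E_{i-1}$. It takes values in $[-\Lambda,0]$ on $E_i$ and is at most $-2\Lambda$ on the other retained third of $E_{i-1}$. Also $|g_i|\le\Lambda L3^H$ on $[-1,1]$.

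The functions $e^{sg_i}\psi_w\mathbb I_{E_{i-1}}$ and $e^{sg_i}\psi_w\mathbb I_{E_i}$ are cores for $0\le s\le1$. Starting from $\psi_w\mathbb I_{E_{i-1}}$, increase $s$ to one using $O(\Lambda L3^H)$ applications of (11). Delete the part outside $E_i$ using (10), with $\rho\le e^{-\Lambda}$. Then return to $s=0$.

After doing this for $i=1,\dots,H$, the core is $\psi_w\mathbb I_I$. Two more applications of (11), with constant $g$, change it to $\mathbb I_I$. Thus
$$\|V[\psi_w]-V[\mathbb I_I]\|_I\le CH\Gamma\big(\Lambda L3^He^{-2\Lambda}+e^{-\Lambda}\big)\le CL^{3/2}e^{-\Lambda/4}. \tag{12}$$
The right side tends to zero as $L\to\infty$, uniformly in $w$ and $I$.

*Step 5: The variance.* Let $p_w=p_{\sigma+\psi_w}$. Suppose $w$ and $w'$ differ only in coordinate $j$. On $I_j$,
$$\log p_w-\log p_{w'}=w_j'-w_j+O(\ell\sqrt L).$$
By (12),
$$\|a_{p_w}-a_{p_{w'}}\|_{I_j}\ge|w_j-w_j'|-o(1).$$
Moreover, $p_w\ge c\sqrt L$ on $\bigcup_jI_j$, and $\|\sqrt{p_w}-\sqrt{p_{w'}}\|_2^2\le C\ell\sqrt L\,(w_j-w_j')^2$. For large $L$, Lemma 11 therefore gives
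$$\frac{J\ell}7\le C\frac{(1+n\ell\sqrt L)\delta^2}{\sqrt L}\le C\ell F,$$
where we used $n\ell\ge1$. Hence $F\ge cJ=c2^H$. ∎

**Proof of Theorem 8.** For the upper bound, take $K=1$ on $W$, $B=2^{d+2}$ and $h=(nv)^{-1/d}$. Every point is regular, so (7) applies with $\varepsilon\le Ch^\beta$. If $p=q$, then $\varepsilon=0$.

For the lower bound, we may assume $r_0<\infty$. Fix a nonzero smooth function $\xi$ supported in $(0,1)^d$, with $|\xi|\le1$ and $\int\xi=0$. Divide $\mathcal Z$ into $J=N^d$ congruent cubes $I_j$, and let $\xi_j$ be $\xi$ with its argument rescaled to $I_j$. Put
$$p_w=1+\alpha\sum_jw_j\xi_j,\qquad\alpha=c_1N^{-\beta},\qquad w\in[0,1]^J.$$
For small $c_1$, we have $1/2\le p_w\le2$ and $\log p_w\in\mathcal H^\beta(M)$. Lemma 10(a), applied to the uniform density and $p_w$, gives
$$\int\langle a_{p_w}-a_1-\log p_w\rangle^2\le16r_\beta.$$

Apply Lemma 11 with $\lambda=1/2$ and $\gamma=C\alpha^2/J$. Each $w^{(j)}$ has the same law as $w$, so the triangle inequality gives
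$$c\alpha^2\le E\sum_j\int_{I_j}\langle\log p_w-\log p_{w^{(j)}}\rangle^2\le Cr_\beta+C(1+n\alpha^2/J)r_0.$$
Choose $N=\lceil\{C_1(1+nr_0)\}^{1/d}\rceil$, with $C_1$ large enough to absorb the term containing $n\alpha^2/J$ into the left side. Since $r_0\le r_\beta$, we obtain $r_\beta\ge c\alpha^2\ge c(1+nr_0)^{-2\beta/d}$. Together with $r_\beta\ge r_0$, this proves the claim. ∎

## Appendix B. Supporting lemmas

**Lemma 9.** *The following statements hold, with $C$ depending only on $(d,k,K)$.*

*(a) For probability measures, $|\Phi(\nu)-\Phi(\nu')|\le e^{CR}\|\nu-\nu'\|_*$.*

*(b) For bounded $g$, $|\Phi(e^g\mu)-\Phi(\mu)|\le e^{CR}\|g\|_\infty$.*

*(c) For $c\in\mathbb R$, $\Phi(e^c\mu)=\Phi(\mu)+c$. If $\mu/\mu(W)$ is spread and $|\eta|\le1$, then $\Phi(e^{\eta\cdot\phi}\mu)=\Phi(\mu)$.*

*(d) As $\|\mu-u\|_*+\|\mu'-u\|_*\to0$,*
$$\Phi(\mu)-\Phi(\mu')=(\mu-\mu')(\omega)+o(\|\mu-\mu'\|_*).$$

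**Proof.** (a) For $f\in\mathcal F$ and $|\theta|\le R'$,
$$|\nu_\theta(f)-\nu'_\theta(f)|\le2e^{R'}\|\nu-\nu'\|_*.$$
Minima and suprema preserve uniform bounds, so
$$\|\kappa_\nu-\kappa_{\nu'}\|_\infty\le2e^{R'}\#\mathcal Q\,\|\nu-\nu'\|_*.$$
The volume of $\Theta$ is $R^mv_0$, which gives $|t(\nu)-t(\nu')|\le2R^{m+1}\|\kappa_\nu-\kappa_{\nu'}\|_\infty$. Thus $s$ is $e^{CR}$-Lipschitz. The maps $(\theta,\nu)\mapsto\nu_\theta(\phi)$ and $(\theta,\nu)\mapsto\log\nu(e^{\theta\cdot\phi})$ are $C$-Lipschitz in $\theta$ and $e^{CR}$-Lipschitz in $\nu$ for $|\theta|\le R'$. Composing them proves the claim.

(b) The log-mass changes by at most $\|g\|_\infty$. Differentiating the normalized measure proportional to $e^{sg}\mu$ in $s\in[0,1]$ shows that it moves by at most $2\|g\|_\infty$ in $L_1$. Its change in $\|\cdot\|_*$ is therefore at most $2e^{R'}\|g\|_\infty$. Now apply (a).

(c) The first identity follows from the definition, and the second from Proposition 3.

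(d) First let $\nu,\nu'\to u$ be probability measures, and put $\epsilon=\|\nu-\nu'\|_*$. Write $s,s',\tau,\tau'$ for the corresponding vectors. All four tend to zero, and $|s-s'|=O(\epsilon)$.

The derivative of $\nu_\theta(\phi)$ in $\theta$ is $\operatorname{Cov}_{\nu_\theta}(\phi)$, which tends to $\Sigma$ as $\theta\to0$ and $\nu\to u$. For $f\in\{1,\phi_1,\dots,\phi_m\}$, the mean value theorem gives
$$(\nu-\nu')(fe^{\theta\cdot\phi})=(\nu-\nu')(f)+O(|\theta|\epsilon).$$
Consequently,
$$\nu_s(\phi)-\nu'_{s'}(\phi)=\Sigma(s-s')+(\nu-\nu')(\phi)+o(\epsilon).$$
The terms $s-s'$ cancel in (2), leaving $\tau-\tau'=-\Sigma^{-1}(\nu-\nu')(\phi)+o(\epsilon)$. Since $(\nu-\nu')(1)=0$,
$$\Phi(\nu)-\Phi(\nu')=u(\phi)\cdot(\tau-\tau')+o(\epsilon)=-u(\phi)^\top\Sigma^{-1}(\nu-\nu')(\phi)+o(\epsilon).$$

For finite measures $\mu,\mu'\to u$, apply this to their normalizations, for which $\epsilon=O(\|\mu-\mu'\|_*)$. Up to $o(\|\mu-\mu'\|_*)$, the log-masses differ by $(\mu-\mu')(1)$, and $(\nu-\nu')(\phi)$ equals $(\mu-\mu')(\phi-u(\phi))$. Adding the two contributions gives $(\mu-\mu')(\omega)$. ∎

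For the remaining lemmas, fix an estimator $\widehat D=A(S_q)-A'(S_p)$ with both sample sizes equal to $n$. Let $a_p(x)$ and $a'_p(x)$ be the smallest medians of $A(S_p)(x)$ and $A'(S_p)(x)$. Write $\langle y\rangle=\min\{1,|y|\}$, and let $e_{p,q}(x)=E\langle\widehat D(x)-D^*(x)\rangle^2$ under the pair $(p,q)$.

**Lemma 10.** *At every $x$, the following hold.*

*(a) $\langle a_q-a_p-D^*\rangle\le2\sqrt{e_{p,q}}+2\sqrt{e_{p,p}}$.*

*(b) If $\|\sqrt p-\sqrt{\widetilde p}\|_2\le1/(4\sqrt n)$, then $\langle a_{\widetilde p}-a_p\rangle\le5\sqrt{e_{p,p}}$.*

**Proof.** By independence, $\widehat D\ge a_q-a_p'$ with probability at least $1/4$, and the same is true of the reverse inequality. Hence $\langle a_q-a'_p-D^*\rangle^2\le4e_{p,q}$. Combining this with the case $q=p$ proves (a).

In (b), the laws of the two samples are within $\sqrt n\|\sqrt p-\sqrt{\widetilde p}\|_2\le1/4$ in total variation. Thus each of the events $A(S_p)\ge a_{\widetilde p}$ and $A(S_p)\le a_{\widetilde p}$ has probability at least $1/4$. The preceding argument gives $\langle a_{\widetilde p}-a'_p\rangle^2\le8e_{p,p}$. The claim follows because $\sqrt8+2<5$. ∎

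**Lemma 11.** *Let $I_1,\dots,I_J$ be disjoint sets, and let $p_w$, $w\in[0,1]^J$, be densities that are at least $\lambda>0$ on their union. Suppose that $\int e_{p_w,p_w}\,p_w\le v$ for all $w$. Suppose also that, for some $\gamma>0$,*
$$\|\sqrt{p_w}-\sqrt{p_{w'}}\|_2^2\le\gamma(w_j-w_j')^2$$
*whenever $w,w'$ differ only in coordinate $j$. Put $T=\lceil4\sqrt{n\gamma}\rceil$. Let $w$ be uniform on $\{0,1/T,\dots,1\}^J$, and let $w^{(j)}$ be obtained by independently resampling coordinate $j$. Then $E(w_j-w_j^{(j)})^2\ge1/6$, and*
$$E\sum_{j=1}^J\int_{I_j}\langle a_{p_w}-a_{p_{w^{(j)}}}\rangle^2\le\frac{C(1+n\gamma)v}\lambda$$
*for an absolute constant $C$.*

**Proof.** The first expectation equals $(T+2)/(6T)$. For the second claim, fix all coordinates except $j$. Lemma 10(b) applies to consecutive grid values of $w_j$. The triangle and Cauchy–Schwarz inequalities give, pointwise,
$$\langle a_{p_w}-a_{p_{w^{(j)}}}\rangle^2\le25T(T+1)\,E_{w_j}e_{p_w,p_w}.$$
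Integrate over $I_j$, take expectations and sum over $j$. The result follows from $\sum_j\int_{I_j}e_{p_w,p_w}\le v/\lambda$. ∎
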